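# Learning Random Polytopes with Polynomially Many Facets in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goyal and Rademacher asked whether a polytope in $\mathbb R^n$ with polynomially many facets can be learned in polynomial time from uniformly random interior points. We answer the average-case form of this question affirmatively. Fix $\delta,C_0>0$, and intersect *(i)* between $n^{1+\delta}$ and $n^{C_0}$ Gaussian halfspaces, or *(ii)* between $(1+\delta)n$ and $n^{C_0}$ Gaussian slabs. With high probability, every invertible affine image of the resulting polytope can be learned to relative volume error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$. The proof shows that a random constraint adds an isolated rank-one term to a constant-order derivative of the Cramér transform of any well-spread log-concave distribution. A spectral method extracts this term, and one linear program turns it into an accurate facet.

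## 1 Introduction

High-dimensional data are often governed by linear constraints that are never observed directly: the learner sees feasible points and nothing else. The basic model, due to Frieze, Jerrum and Kannan [FJK96], provides uniform samples from an unknown polytope $P\subset\mathbb R^n$. It asks for a set $\widehat P$ with $\operatorname{vol}(P\triangle\widehat P)\le\varepsilon\operatorname{vol}(P)$. Polynomially many samples suffice when $P$ has polynomially many facets, and Goyal and Rademacher [GR09] posed the problem of achieving polynomial *time*.

We study this problem for typical polytopes. Let $g_1,\dots,g_m$ be independent $\mathcal N(0,I_n)$ vectors, and let
$$P=\{x:\ \langle g_i,x\rangle\in J\ \text{ for all } i\le m\}.\tag{1.1}$$

- **Halfspace model.** Here $J=(-\infty,1]$, so $P$ is the feasible region of a random linear program.
- **Slab model.** Here $J=[-1,1]$, so $P$ is a linear image of a random central section of the $m$-dimensional cube. For $m=n$ it is a parallelepiped.

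In both models, an unknown invertible affine map is applied to the samples.

**Prior arts on learning polytopes.** Polynomial-time algorithms are known for parallelepipeds [FJK96, NR09] and simplices [AGR13]. These bodies have at most $2n$ facets, and the analyses use explicit moment formulas that come from a hidden product structure. General polytopes can be reconstructed from moments of high order [GLPR12], but it is unclear how to estimate those accurately enough. General convex bodies need $2^{\Omega(\sqrt n)}$ samples [GR09].

With *labeled* Gaussian examples, intersections of $m$ halfspaces can be learned in time $n^{O(\log m/\varepsilon^2)}$ [KOS08]. Recent work on labeled examples treats constantly many halfspaces under log-concave laws [DKM26] and polyhedra with a margin [PV26]. In a positive-unlabeled model with a Gaussian reference, the worst-case complexity is $n^{\Theta(\log(m/\varepsilon))}$ [DIKM26]. From positive examples alone, a single halfspace of constant mass under an unknown Gaussian is learnable in polynomial time [LMZ24]. None of these results gives polynomial time for (1.1) with, say, $m=n^2$.

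**Contributions.** Our conclusion is the following.

> Random polytopes with polynomially many facets are learnable in polynomial time, and moments of constant order locate all of their facets.

1. We show that one random constraint can be recovered, within a list of polynomial size, when it truncates an *arbitrary unknown* well-spread log-concave distribution (Theorem 2.3). The constraint may remove only an inverse-polynomial fraction of the mass.
2. We show that every constraint of (1.1) is of this kind relative to the others. This yields the learning algorithm (Theorem 3.3).

**Organization of this paper.** Section 2 treats one constraint and Section 3 treats polytopes. Section 4 lists what remains open. All proofs are in the appendices.

## 2 Learning One Random Constraint

### 2.1 Basic Assumptions

Let $\nu$ be a probability measure on $\mathbb R^n$ with a log-concave density. Draw $g\sim\mathcal N(0,I_n)$ independently of $\nu$. The learner receives samples from
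$$\mu=\nu\big(\,\cdot\mid\langle g,x\rangle\in J\big).$$

**Assumption 2.1 (Well-spread background).** Put $M=\mathbb E_\nu XX^\top$ and $t=(\operatorname{tr}M)^{-1/2}$. For fixed constants $\gamma\in(0,1)$ and $C_1$,
$$\|M\|\le n^{-\gamma}\operatorname{tr}M,\qquad t\le C_1\sqrt{\log n},$$
and one of the following holds:

- **(H)** $J=(-\infty,1]$ and $t\ge\sqrt{\gamma\log n}$;
- **(S)** $J=[-1,1]$, $\nu$ is symmetric about the origin, and $t\ge\gamma$.

**Remark 1.** The constraint lies about $t$ standard deviations from the center and removes roughly $e^{-t^2/2}$ of the mass. The learner knows only $\gamma$ and $C_1$. In particular, $\nu$ may have hard constraints of its own whose effect is much larger.

### 2.2 Problem Formulation

Define the centered cumulant generating function of $\mu$ and its Cramér transform by
$$\Lambda(h)=\log\mathbb E_\mu e^{\langle h,X-\mathbb E_\mu X\rangle},\qquad \Gamma(y)=\sup_h\big(\langle h,y\rangle-\Lambda(h)\big).$$
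Near the origin, $\nabla\Gamma=(\nabla\Lambda)^{-1}$ and
$$\boxed{\ \Gamma(y)=\sum_{r\ge2}\langle\Gamma_r,y^{\otimes r}\rangle\ }$$
for symmetric tensors $\Gamma_r$. Inverting the series expresses $\Gamma_r$ as a polynomial in the inverse covariance and the moments of order at most $r$. The map $X\mapsto BX+x_0$ replaces $\Gamma(y)$ by $\Gamma(B^{-1}y)$. For a convex body, $\Gamma$ is the recentered entropic barrier of [BE15].

Let $\Lambda^0$ be the corresponding function for $\nu$. We will see that a constraint with normal $a$ adds to $\Lambda^0$ approximately a function of $\langle a,\nabla\Lambda^0(h)\rangle$, which involves the unknown background. In the dual variable, this becomes a function of $\langle a,y\rangle$, whose Taylor coefficients have rank one. This is the reason for using $\Gamma$ instead of cumulants.

### 2.3 Structural Analysis and Recovery

Throughout, $n$ is sufficiently large in terms of the fixed constants.

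**Theorem 2.2 (An isolated rank-one term).** Under Assumption 2.1, there are integers $s,r_1,K_1$, depending only on $\gamma,C_1$, with the following property. Use coordinates in which $\nu$ is isotropic, and let $e$ be the outer unit normal of $\{\langle g,x\rangle\le1\}$. For every fixed $D$, with probability at least $1-n^{-D}$ over $g$, there are $r\in[3s,r_1]$ and $c_*$ with $n^{-K_1}\le|c_*|\le\sqrt n$ such that
$$\big\|\Gamma_r(e^{\otimes s},\cdot)-c_*\,e^{\otimes(r-s)}\big\|_F\le n^{-\gamma/3}|c_*|.$$

In the algorithm, a tensor of order $r$ is viewed as a trilinear form on $\mathbb R^{n^s}\times\mathbb R^{n^s}\times\mathbb R^{n^{r-2s}}$. Each step that needs samples uses fresh ones.

**Algorithm 1 (accuracy parameter $\beta$).**

1. **Whitening.** Center and whiten using the empirical mean and covariance of $n^{O(1)}$ samples.
2. **Tensors.** From $n^{O(1)}$ samples, compute plug-in estimates of $\Gamma_r$ for $3s\le r\le r_1$.
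3. **Directions.** Take each estimate $T$ and each integer power $\lambda$ of $1.01$ in $[n^{-K_1-1},n]$. Let $\Pi$ project onto the left singular vectors of the $n^s\times n^{r-s}$ flattening of $T$ that have singular value at most $1.05\lambda$. Repeat the following $n^{O(s)}$ times.
   - Draw a standard Gaussian $z$. Let $x$ be a unit eigenvector of $\Pi\,T(\cdot,\cdot,z)\,\Pi$ with largest absolute eigenvalue.
   - Reshape the top left singular vector of $T(x,\cdot,\cdot)$ into an $n\times n^{s-1}$ matrix.
   - Record $\pm v$, where $v$ is the top left singular vector of that matrix.
4. **Halfspaces.** Draw $O(n\beta^{-1}\log(1/\beta))$ samples $x_j$. For each recorded $v$, maximize $\langle u,v\rangle$ subject to $\langle u,x_j\rangle\le1$ for all $j$. If an optimum $u$ exists, output $\{x:\langle u,x\rangle\le1\}$.

Write $\|x\|_\mu=|\operatorname{Cov}(\mu)^{-1/2}(x-\mathbb E_\mu X)|$.

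**Theorem 2.3 (Recovery of one constraint).** Under Assumption 2.1, for every $D$ there is $K=K(\gamma,C_1,D)$ such that the following holds outside a set of $g$ of probability $n^{-D}$. Let $\beta\in(0,1/10)$, and apply any invertible affine map to the samples. Algorithm 1 runs in time $\mathrm{poly}(n,1/\beta)$ and outputs at most $n^K$ halfspaces. With probability at least $1-n^{-D}$, in the original coordinates:

1. every output halfspace has $\mu$-mass at least $1-\beta$;
2. some output halfspace $Q$ satisfies $\langle g,x\rangle\le1+n^K\beta\,(1+\|x\|_\mu)$ for all $x\in Q$.

**Remark 2.** We count arithmetic operations, and treat singular value decompositions and linear programs as polynomial-time primitives. In case (S), applying the theorem to $-g$ gives the other side of the slab.

**Brief sketch of analysis.** The proof has three parts.

1. The Poincaré inequality bounds the tensors of the background. They are independent of $g$, so contracting them with $e^{\otimes s}$ makes them negligible. We compute the change caused by the constraint, with an error that is small *relative to the removed mass* (Appendix B).
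2. Truncating the spectrum removes the large parts of the background and preserves the rank-one term (Appendix C.1).
3. The approximate normal points into the interior of the facet. A supporting hyperplane of the sample hull at that location must be almost parallel to the facet (Appendix C.2).

Several ingredients have earlier sources. Adding one constraint at a time is the cavity method for the perceptron [Mez89], and the Gaussian behavior of random projections goes back to [Sud78, DF84]. The cancellation of tree terms under a Legendre transform is familiar from mean-field expansions [GY91]. Gaussian contraction and spectral truncation come from tensor decomposition [MSS16, SS17].

## 3 Learning Random Polytopes

### 3.1 Problem Formulation

**Assumption 3.1.** Fix $\delta\in(0,1]$ and $C_0$. We have $m\le n^{C_0}$. In the halfspace model $m\ge n^{1+\delta}$, and in the slab model $m\ge(1+\delta)n$.

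**Reduction to one constraint.** Let $P_{-i}$ be (1.1) with constraint $i$ deleted, and let $\nu_i$ be uniform on $P_{-i}$. Then $\nu_i$ is independent of $g_i$. Conditioning it on constraint $i$ gives the uniform law on $P$, whichever $i$ we choose. One run of Algorithm 1 therefore finds every constraint, provided that all the $\nu_i$ are well spread.

### 3.2 Geometric Analysis and Learning Guarantee

**Proposition 3.2.** Under Assumption 3.1, there are $\gamma,C_1$, depending only on $\delta,C_0$, such that with probability $1-o(1)$ every $P_{-i}$ is bounded and every $\nu_i$ satisfies Assumption 2.1.

**Theorem 3.3 (Main result).** Under Assumption 3.1, with probability $1-o(1)$ over $g_1,\dots,g_m$, the following holds for every invertible affine image $P'$ of $P$ and every $\varepsilon\in(0,1/2)$. Run Algorithm 1 on uniform samples from $P'$ with $\beta=\varepsilon/n^{O(1)}$, and let $\widehat P$ be the intersection of its outputs. With probability at least $1-1/n$,
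$$\operatorname{vol}(\widehat P\triangle P')\le\varepsilon\operatorname{vol}(P').$$
The algorithm uses $n^{O(1)}\varepsilon^{-1}\log(1/\varepsilon)$ samples and $\mathrm{poly}(n,1/\varepsilon)$ time, and $\widehat P$ has $n^{O(1)}$ facets. The exponents depend only on $\delta$ and $C_0$.

**Remark 3.** The affine map may depend on the $g_i$. The exceptional set of polytopes does not depend on $\varepsilon$.

## 4 Conclusion & Future Work

We have shown that the question of Goyal and Rademacher has a positive answer for Gaussian random polytopes, at every polynomial growth rate $m=n^{C}$ with $C>1$. Three questions remain.

**Worst-case polytopes.** Our proof needs each constraint to be independent of the others. We make no claim about the worst-case form of the problem.

**Few constraints.** We do not cover the halfspace model with $m=n^{1+o(1)}$, or the slab model with $m=(1+o(1))n$.

**Efficiency.** Our exponents are large, and $\widehat P$ may have more facets than $P$. It would be interesting to know whether a local search on $\Gamma_r$ can replace Step 3.

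# Appendices

Appendix A collects tools. Appendix B proves Theorem 2.2, Appendix C proves Theorem 2.3, and Appendix D proves the results of Section 3.

## A Notations and Basic Tools

### Basic Notations

We write $Z$ for a standard normal variable and $\varphi$ for its density. Constants $c,C>0$ may depend on fixed parameters and fixed degrees. For a symmetric tensor $L$ of order $k$, $\|L\|$ is the operator norm of its $n\times n^{k-1}$ flattening. Thus $\|L\|_F\le\sqrt n\|L\|$.

For a quantity $R$ depending on $g$, we write $R\prec\epsilon$, or $R=O_\prec(\epsilon)$, if for all fixed $\alpha,D>0$,
$$\mathbb P_g(|R|>n^\alpha\epsilon)\le n^{-D}$$
for large $n$, uniformly in $\nu$. This notation absorbs logarithmic factors.

For a power series $F$ in $h\in\mathbb R^n$, let $F_j$ be its symmetric coefficient of degree $j$. If $F$ is vector-valued, then $F_j$ is an $n\times n^j$ matrix. We write $F\prec\epsilon$ if $\|F_j\|_F\prec\epsilon$ for every fixed $j$. A vector-valued series is *tame* if $\|F_j\|\prec1$ for every fixed $j$. A *tame map* is a tame series without constant term.

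### Basic Tools for Analysis

**Fact A.1.** We use the following known results.

1. An isotropic log-concave vector in $\mathbb R^n$ satisfies $\operatorname{Var}f\le C_P\,\mathbb E|\nabla f|^2$ with $C_P\le C\log n$ [Kla23]. Consequently, a 1-Lipschitz function deviates from its mean by $x$ with probability at most $Ce^{-cx/\sqrt{C_P}}$. (We do not need the dimension-free bounds of [BKL26, BK26].)
2. For a seminorm of a log-concave vector, the $L^k$ norm is at most $Ck$ times the $L^2$ norm (Borell's lemma).
3. Marginals preserve log-concavity, and a halfspace through the mean has mass at least $1/\mathrm e$. An isotropic log-concave density is at most $1$ in dimension one. In dimension two it is at least $c$ on the centered disk of radius $1/9$ [LV07].
4. An isotropic convex body lies in the centered ball of radius $n+1$ [KLS95].
5. The norm of a vector-valued Gaussian polynomial of fixed degree is $O_\prec$ of its $L^2$ norm (hypercontractivity).
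6. For symmetric $N\times N$ matrices $B_k$ and independent standard normal $Z_k$, we have $\mathbb P(\|\sum Z_kB_k\|\ge x)\le2N\exp(-x^2/(2\|\sum B_k^2\|))$ [Tro12].
7. For $\beta\le1/10$, with probability $1-e^{-cn}$ a sample of size $Cn\beta^{-1}\log(1/\beta)$ meets every open halfspace of mass greater than $\beta$ [BEHW89].

**Lemma A.2 (Calculus of series).**

(a) Bounds $O_\prec$ multiply when a series is multiplied by a scalar series. They are preserved by gradients, and by directional derivatives $\partial_a$ with $|a|\prec1$.

(b) Let $H$ be a tame map. If $F\prec\epsilon$, then $F\circ H\prec\epsilon$. If $F$ is tame, so is $F\circ H$. If $\|H_1^{-1}\|\prec1$, then $H^{-1}$ is a tame map.

(c) Let $G$ be a tame series that is the gradient of a scalar series, and let $H$ be a tame map. Let $E\prec\epsilon$ and $E'\prec\epsilon'$ be vector-valued series without constant terms, where $\epsilon,\epsilon'\prec1$. Then, writing $G'$ for the Jacobian,
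$$G(H+E)-G(H)\prec\epsilon,\qquad G(H+E)-G(H)-G'(H)E\prec\epsilon^2,$$
$$\big(G'(H+E')-G'(H)\big)E\prec\epsilon\epsilon'.$$

*Proof.* Symmetrization increases neither norm, and both norms are multiplicative under tensor products. This gives (a).

The coefficient $(F\circ H)_j$ is a symmetrized sum of boundedly many terms $F_k(H_{j_1}\otimes\dots\otimes H_{j_k})$. This gives the first two claims of (b). Solving $H\circ H^{-1}=\mathrm{id}$ degree by degree gives the third.

For (c), $G_k$ is a fully symmetric tensor, so its flattening along an input index also has norm $\|G_k\|$. Hence
$$\|G_k(E_j\otimes B)\|_F\le\|G_k\|\,\|E_j\|_F\,\|B\|$$
for any matrix $B$ acting on the other inputs. Expand each expression multilinearly. Every surviving term contains, respectively, at least one factor from $E$, at least two from $E$, or at least one each from $E$ and $E'$. ∎

## B Analysis of the Population Tensors

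Let $X\sim\nu$ have mean $b$ and covariance $\Sigma$. Set
$$Y=\Sigma^{-1/2}(X-b),\quad S=t^2\Sigma,\quad a=S^{1/2}g,\quad \xi=t\langle g,b\rangle,\quad \eta=n^{-\gamma/2},\quad p=e^{-t^2/2}.$$
The constraint reads $W:=t\langle g,X\rangle=\langle a,Y\rangle+\xi\in tJ$, and its unit normal is $e=a/|a|$. The matrix $t^2M=S+t^2bb^\top$ has trace one and norm at most $\eta^2$. Therefore
$$\|S\|\le\eta^2,\qquad\|S\|_F\le\eta,\qquad1-\eta^2\le\operatorname{tr}S\le1,\qquad\xi\prec\eta,\qquad|a|^2-1\prec\eta.$$

We work in the coordinates $Y$. Let $\Lambda^0,\Gamma^0$ belong to $\nu$, and put
$$F^0=\nabla\Lambda^0,\quad H^0=\nabla\Gamma^0,\quad F=\nabla\Lambda,\quad H=\nabla\Gamma,\quad\zeta=\langle a,F^0\rangle.$$

### B.1 Estimates for the Background

Define the Appell tensors $A_j$ by $e^{\langle h,y\rangle-\Lambda^0(h)}=\sum_j\langle A_j(y),h^{\otimes j}\rangle$. For $f\in L^2(\nu)$, let
$$\mathcal Tf(h)=\mathbb E\big[f\,e^{\langle h,Y\rangle-\Lambda^0(h)}\big],$$
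so that $(\mathcal Tf)_j=\mathbb E[fA_j(Y)]$. The next lemma is the known iterated Poincaré bound for these polynomials; see [LL22], and [BK26] for their role in isoperimetry.

**Lemma B.1.** We have $\|(\mathcal Tf)_j\|_F\le C_P^{j/2}\|f\|_{L^2}$ and $\mathbb E\|A_j\|_F^2\le(nC_P)^j$.

*Proof.* For a symmetric $L$ of order $j\ge1$, the polynomial $\langle L,A_j\rangle$ has mean zero. Its $i$th partial derivative is $\langle L_i,A_{j-1}\rangle$, where $L_i$ is the $i$th slice of $L$. By induction, $\mathbb E\langle L,A_j\rangle^2\le C_P^j\|L\|_F^2$. Duality gives the first bound, and summing over an orthonormal basis gives the second. ∎

**Lemma B.2.** The series $F^0$ and $H^0$ are tame maps, $\zeta\prec1$, and $\partial_a^2\Lambda^0-1\prec\eta$. Consequently, $\partial_a^{l+1}\Lambda^0\prec\eta$ and $\partial_a^lF^0\prec\eta$ for $l\ge2$.

*Proof.* Since $\langle v,F^0\rangle=\mathcal T\langle v,Y\rangle$, Lemma B.1 shows that $F^0$ is tame and $\zeta\prec1$. The series $F^0$ has no constant term and has linear part $I$. So its inverse $H^0$ is a tame map.

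We split $\partial_a^2\Lambda^0$ into its mean over $g$ and its fluctuation. For the mean,
$$\langle S,\nabla^2\Lambda^0\rangle-\operatorname{tr}S=\mathcal T(Y^\top SY-\operatorname{tr}S)-\langle F^0,SF^0\rangle\prec\|S\|_F\le\eta.$$
Here we used $\operatorname{Var}(Y^\top SY)\le4C_P\|S\|_F^2$ and Lemma A.2(b). For the fluctuation, each coefficient $L=\Lambda^0_k$ has $\|L\|\prec1$, and
$$\mathbb E_g\|L(aa^\top-S,\cdot)\|_F^2=2\|L(S^{1/2},S^{1/2},\cdot)\|_F^2\le2\operatorname{tr}(S)\,\|S\|\,\|L\|^2\prec\eta^2.$$
Fact A.1(5) gives the claim, and differentiating gives the consequences. ∎

### B.2 The Removed Mass under Tilting

**Lemma B.3.** Let $\mathcal I$ be $(-\infty,\tau]$ or $[-\tau,\tau]$, where $0<\tau\le C\sqrt{\log n}$ is deterministic. Put $p_\tau=e^{-\tau^2/2}$ and $q(z)=\mathbb P(Z+z\notin\mathcal I)$. Then
$$\mathcal T\mathbf 1\{W\notin\mathcal I\}=q(\zeta)+O_\prec(p_\tau\eta).$$

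*Proof.* Fix a degree $j$ and a failure exponent $D$. Let $U=tX$ and $\sigma=|U|$. Then $\sigma$ is $\eta$-Lipschitz in $Y$, and $\mathbb E\sigma^2=1$. Hence the event $\mathcal E=\{|\sigma-1|\le\eta\log^3n\}$ fails with probability smaller than every power of $1/n$. Since $p_\tau\ge n^{-C}$, Lemma B.1 allows us to restrict to $\mathcal E$.

Given $U$, the variable $W/\sigma$ is standard normal over $g$. Expand in orthonormal Hermite polynomials:
$$\mathbf 1\{W\notin\mathcal I\}=\sum_kb_k(\sigma)\,\mathsf h_k(W/\sigma)=f_{\le d}+f_{>d},\qquad\sum_kb_k(\sigma)^2\le1.$$

*High degrees.* Let $U'$ be an independent copy of $U$, and put $\rho=\langle U,U'\rangle/(\sigma\sigma')$. Then
$$|\mathbb E_gf_{>d}(U)f_{>d}(U')|=\Big|\sum_{k>d}b_k(\sigma)b_k(\sigma')\rho^k\Big|\le|\rho|^d.$$
Also $\mathbb E\langle U,U'\rangle^2=\|t^2M\|_F^2\le\eta^2$. Applying Borell's lemma in $U$ and then in $U'$ gives $\|\langle U,U'\rangle\|_{L^{2d}}\le C_d\eta$. By Cauchy–Schwarz and Lemma B.1,
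$$\mathbb E_g\big\|\mathbb E[\mathbf 1_{\mathcal E}f_{>d}A_j]\big\|_F^2\le(nC_P)^j(2C_d\eta)^d.$$
Choose a constant $d\ge j$ for which this is at most $n^{-D}p_\tau^2\eta^2$. Markov's inequality then handles the high degrees.

*Low degrees.* Write $f_{\le d}=\sum_{l\le d}\alpha_l(\sigma)W^l$. The function $b_0$ is a Gaussian tail at $\tau/\sigma$, and each other $b_k$ is a polynomial in $\tau/\sigma$ times $\varphi(\tau/\sigma)$. On $\mathcal E$ we have $\tau^2|\sigma-1|=o(1)$, so $\alpha_l$ and $\alpha_l'$ are $O_\prec(p_\tau)$ there. All fixed moments of $\langle a,Y\rangle$ are $O_\prec(1)$, and $\xi\prec\eta$. Hence, with $f_\circ(w)=\sum_l\alpha_l(1)w^l$,
$$\|\mathbf 1_{\mathcal E}f_{\le d}-f_\circ(\langle a,Y\rangle)\|_{L^2(\nu)}\prec p_\tau\eta.$$

By Lemma B.1, it remains to compute $\mathcal Tf_\circ(\langle a,Y\rangle)$. The series $\mathcal T\langle a,Y\rangle^l=e^{-\Lambda^0}\partial_a^le^{\Lambda^0}$ is the usual polynomial expressing the $l$th moment through the cumulants $\partial_a\Lambda^0,\partial_a^2\Lambda^0,\dots$. By Lemma B.2, these equal $\zeta,1,0,0,\dots$ up to $O_\prec(\eta)$. Thus
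$$\mathcal Tf_\circ(\langle a,Y\rangle)=\mathbb E_Zf_\circ(Z+\zeta)+O_\prec(p_\tau\eta).$$
Finally, $\mathbb E f_\circ(Z+z)=\sum_{k\le d}b_k(1)z^k/\sqrt{k!}$ is the Taylor polynomial of $q$ of degree $d$. Since $\zeta$ has no constant term and $d\ge j$, the coefficients of degree $j$ agree. ∎

### B.3 Passing to the Cramér Transform

Define
$$\psi(z)=\log\mathbb P(Z+z\in tJ),\qquad\theta=\psi'(0),\qquad\chi(z)=\psi'(z)-\theta,$$
and define the series $\omega(y)=\sum_{k\ge1}\omega_ky^k$ by $\omega(z+\chi(z))=\chi(z)$.

Both $\mathbb P(Z\in tJ)$ and $1+\psi''(0)=\operatorname{Var}(Z\mid Z\in tJ)$ lie in $[c,1]$. Hence every fixed coefficient of $\psi$, $\chi$ and $\omega$ is $O((1+t)^Cp)$. In case (H) we have $p\le\eta$, and in case (S) we have $\theta=0$. So $\theta\prec\min(p,\eta)$ in both cases.

**Lemma B.4.** We have
$$\mathbb E_\mu Y\prec\eta,\qquad\|\operatorname{Cov}_\mu Y-I-\psi''(0)ee^\top\|\prec\eta,\tag{B.1}$$
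and for every fixed $r\ge3$,
$$\Gamma_r=\Gamma^0_r+(r+1)\theta\,\Gamma^0_{r+1}(a,\cdot)-\frac{\omega_{r-1}}r\,a^{\otimes r}+O_\prec(p\eta).\tag{B.2}$$

*Proof.* Up to an additive constant,
$$\log\mathbb E_\mu e^{\langle h,Y\rangle}=\Lambda^0+\log\big(1-\mathcal T\mathbf 1\{W\notin tJ\}\big)=\Lambda^0+\psi(\zeta)+O_\prec(p\eta),$$
by Lemma B.3. We take gradients, noting that $\nabla\zeta=\partial_aF^0\prec1$ has constant term $a$. The constant term of the gradient is $\mathbb E_\mu Y=\theta a+O_\prec(p\eta)$. Subtracting it gives
$$F=F^0+\chi(\zeta)\,\partial_aF^0+E+O_\prec(p\eta),\qquad E:=\theta(\partial_aF^0-a)\prec|\theta|.\tag{B.3}$$
The linear part of (B.3) gives the covariance in (B.1). Thus $F$ and $H=F^{-1}$ are tame maps, and $F-F^0\prec p$.

Put $\tilde h=h+\chi(\zeta)a$. Taylor's formula along $a$ and Lemma B.2 give
$$F^0(\tilde h)=F^0+\chi(\zeta)\partial_aF^0+O_\prec(p^2\eta),$$
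so $F=F^0(\tilde h)+E+O_\prec(p\eta)$. Apply $H^0$ and use Lemma A.2(c). The errors $\theta^2$ and $p|\theta|$ are both $O_\prec(p\eta)$, so
$$H^0(F)=\tilde h+(H^0)'(F^0)E+O_\prec(p\eta).$$
Differentiating $H^0\circ F^0=\mathrm{id}$ along $a$ shows that
$$(H^0)'(F^0)E=\theta\big(a-(\partial_aH^0)(F^0)\big)=\theta\big(a-(\partial_aH^0)(F)\big)+O_\prec(p\eta).$$
The last step applies Lemma A.2(c) to the tame gradient $\partial_aH^0=\nabla\langle a,H^0\rangle$.

Next, (B.3) and Lemma B.2 give $\langle a,F\rangle=\zeta+\chi(\zeta)+O_\prec(p\eta)$. Hence $\chi(\zeta)=\omega(\langle a,F\rangle)+O_\prec(p\eta)$. Combining these identities and substituting $h=H(y)$, we obtain
$$H(y)=H^0(y)+\theta\big(\partial_aH^0(y)-a\big)-\omega(\langle a,y\rangle)\,a+O_\prec(p\eta).$$
The coefficient of degree $r-1$, divided by $r$, is (B.2). ∎

**Proof of Theorem 2.2.** We first remove the background. By Wick's formula, $\mathbb E\,a^{\otimes s}(a^{\otimes s})^\top$ is a sum over $(2s-1)!!$ pairings. A pairing with $l$ pairs inside each side has operator norm $\|S\|_F^{2l}\|S\|^{s-2l}\le\eta^s$. So every deterministic tensor $L$ satisfies
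$$\|L(a^{\otimes s},\cdot)\|_F\prec\eta^{s/2}\|L\|_F.$$
Since $H^0$ is tame, $\|\Gamma^0_k\|_F\prec\sqrt n$. Take $s=\lceil2+2(1+C_1^2)/\gamma\rceil$, so that $\eta^{s/2}\sqrt n\le p\eta$. Contracting (B.2) now gives, for every fixed $r\ge3s$,
$$\Gamma_r(e^{\otimes s},\cdot)=-\frac{\omega_{r-1}}r\,|a|^r\,e^{\otimes(r-s)}+O_\prec(p\eta).$$

It remains to find $r\in[3s,r_1]$ with $|\omega_{r-1}|\ge cp$. Let $q=1-e^\psi$. As $t\to\infty$,
$$(r-1)!\,\omega_{r-1}=-q^{(r)}(0)+O(t^Cp^2).$$
For even $r$, $q^{(r)}(0)$ equals $\mathrm{He}_{r-1}(t)\varphi(t)$ in case (H) and twice this in case (S), where $\mathrm{He}_k$ is the monic Hermite polynomial. So $r=6s$ works for all $t$ above a constant $t_1$. This covers case (H).

Consider case (S) with $t\in[\gamma,t_1]$. The function $z+\chi(z)$ is the mean of $\mathcal N(z,1)$ conditioned on $[-t,t]$. It is an analytic bijection from $\mathbb R$ to $(-t,t)$ with positive derivative. Its inverse $y-\omega(y)$ is analytic and unbounded on $(-t,t)$, so it is not a polynomial. Thus $\omega_{r-1}\ne0$ for some $r\ge3s$. Each coefficient is continuous in $t$, so compactness gives uniform $r_1$ and $c$. ∎

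## C Recovery in Finite Sample

### C.1 Extracting the Rank-One Term

**Lemma C.1.** Let $T$ be symmetric of order $r\ge3s$, let $e$ be a unit vector, and suppose that
$$\|T(e^{\otimes s},\cdot)-c_*e^{\otimes(r-s)}\|_F\le\epsilon|c_*|,\qquad 0<|c_*|\le\lambda\le1.01|c_*|,$$
where $\epsilon$ is below a small absolute constant. With probability at least $n^{-O(s)}$, one trial in Step 3 gives $v=\pm e+O(\epsilon)$.

*Proof.* We use the following observation twice. Let $B$ be a matrix with no more rows than columns. Let $x,y$ be unit vectors and $\alpha>0$, with $|By-\alpha x|\le\epsilon$ and $|B^\top x-\alpha y|\le\epsilon$. For a singular triple $(\sigma_k,x_k,y_k)$,
$$(\sigma_k^2-\alpha^2)\langle x_k,x\rangle=\alpha\langle x_k,By-\alpha x\rangle+\sigma_k\langle y_k,B^\top x-\alpha y\rangle.$$
So the component of $x$ on singular values at distance at least $\Delta$ from $\alpha$ has norm at most $2\epsilon/\Delta$.

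Rescale so that $c_*=1$. Put $N=n^s$, $u=e^{\otimes s}$ and $w=e^{\otimes(r-2s)}$. The hypothesis and its contraction with $e^{\otimes(r-3s)}$ give
$$\|T(u,\cdot,\cdot)-uw^\top\|_F\le\epsilon,\qquad\|T(\cdot,\cdot,w)-uu^\top\|_F\le\epsilon.\tag{C.1}$$
Let $\mathbf T$ be the flattening in Step 3. The observation, applied to $\mathbf T$ and the pair $(u,u\otimes w)$, gives $|u-\Pi u|\le40\epsilon$. By construction, $\|\Pi\mathbf T\|\le1.061$.

Write $z=z_1w+z^\perp$ with $z^\perp\perp w$. The slices $T_k=T(\cdot,\cdot,w_k)$ along an orthonormal basis $(w_k)$ of $w^\perp$ satisfy
$$\sum_k(\Pi T_k\Pi)^2\preceq\Pi\mathbf T\mathbf T^\top\Pi\preceq2I.$$
By Fact A.1(6), $\|\Pi T(\cdot,\cdot,z^\perp)\Pi\|\le2\sqrt{\log(4N)}$ with probability at least $1/2$. Independently, $z_1\ge2000\sqrt{\log(4N)}$ with probability $N^{-O(1)}$. On both events,
$$\|z_1^{-1}\Pi T(\cdot,\cdot,z)\Pi-uu^\top\|\le10^{-3}+81\epsilon.$$
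The eigenvector $x$ then lies in the range of $\Pi$, and after a choice of sign $\alpha:=\langle x,u\rangle\ge0.99$.

Let $B=T(x,\cdot,\cdot)$, so that $\|B\|_F\le1.061$. By (C.1), $|Bw-\alpha u|\le\epsilon$ and $|B^\top u-\alpha w|\le\epsilon$. The top singular value of $B$ is thus at least $0.98$, and all the others are at most $0.41$. By the observation, the top left singular vector is $\pm u+O(\epsilon)$. Its reshaping is within $O(\epsilon)$ of $\pm e(e^{\otimes(s-1)})^\top$, which proves the claim. ∎

### C.2 Proof of Theorem 2.3

**The event for $g$.** Put $\epsilon_1=n^{-\gamma/3}$. In the coordinates $Y$, the hyperplane $\langle g,x\rangle=1$ is $\langle e,y\rangle=t'$, where $t'=(t-\xi)/|a|=t+O_\prec(\eta)$.

Apply Lemma B.3 with $\mathcal I=(-\infty,t+1]$, in degrees zero and one. It gives
$$\nu(W>t+1)\ge n^{-C},\qquad y^+:=\mathbb E_\nu[Y\mid W>t+1]=\ell e+O_\prec(\eta),\tag{C.2}$$
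where $\ell=\varphi(t+1)/\mathbb P(Z>t+1)\in[t+1,t+2]$. We fix $g$ such that the conclusion of Theorem 2.2 holds, and such that $|a|=1$, $t'=t$, (B.1) and (C.2) hold with errors at most $\epsilon_1$. This excludes probability at most $n^{-D}$.

**Steps 1–3.** Let $\hat y$ and $\hat V$ be the empirical mean and covariance from Step 1, in the coordinates $Y$. By Chebyshev's inequality and (B.1), polynomially many samples give
$$\hat y=O(\epsilon_1),\qquad\hat V=I+\psi''(0)ee^\top+O(\epsilon_1)$$
with failure probability $n^{-D-1}$. Whatever affine map was applied, the algorithm's coordinates are $\hat V^{-1/2}(y-\hat y)$ up to an orthogonal map, which does not affect the argument.

In these coordinates the tensor is $\Gamma_r(\hat V^{1/2}\cdot,\dots,\hat V^{1/2}\cdot)$. The spectrum of $\hat V$ lies in $[c,2]$, and both $\hat V^{1/2}e$ and $\hat V^{-1/2}e$ have direction $e+O(\epsilon_1)$. So this tensor satisfies the tensor hypothesis of Lemma C.1 for the unit vector $e'\propto\hat V^{-1/2}e$, with $\epsilon=O(\epsilon_1)$ and a coefficient comparable to $c_*$.

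Its entries are polynomials of bounded degree, with $n^{O(1)}$ terms, in the moments and the inverse covariance. These moments have bounded variances, and the covariance is well conditioned. Hence $n^{O(1)}$ samples estimate the tensor to Frobenius error $\epsilon_1n^{-K_1}$, with failure probability $n^{-D-1}$. By Lemma C.1 and repetition, Step 3 records some $v=e'+O(\epsilon_1)$, except with exponentially small probability.

**Step 4.** Fact A.1(7) gives the first claim of the theorem, since every output halfspace contains all the samples. By Fact A.1(3), every open halfspace whose boundary passes through $\hat y$ has mass greater than $\beta$. So $\hat y$ is interior to the sample hull. The linear program therefore returns a halfspace $Q$ that supports the hull at the point where the ray in direction $v$ leaves it.

In the coordinates $Y$, this ray starts at $\hat y$ and has direction $e+O(\epsilon_1)$. It meets the hyperplane $\langle e,y\rangle=t'$ at a point
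$$y_*=t'e+O((1+t)\epsilon_1).$$
The ray leaves the hull no later than $y_*$. Thus, if $\bar u$ is the outer unit normal of $Q$,
$$Q\subseteq\{y:\langle\bar u,y-y_*\rangle\le0\}.\tag{C.3}$$

Let $\mathrm{pr}$ be the projection onto a plane containing $e$ and $\bar u$, and let $f$ be the density of $\mathrm{pr}\,Y$ under $\nu$. Cauchy–Schwarz with the weight $(1+|y|^2)^2$ gives $\int\sqrt f\le C$. By (C.2) and two applications of Jensen's inequality,
$$\log f(\mathrm{pr}\,y^+)\ge\mathbb E[\log f(\mathrm{pr}\,Y)\mid W>t+1]\ge-2\log\frac{\int\sqrt f}{\nu(W>t+1)}\ge-C\log n.$$
By log-concavity and Fact A.1(3), $f\ge n^{-C}$ on the convex hull of $\mathrm{pr}\,y^+$ and the centered disk of radius $1/9$. This hull contains the disk with center $(t'/\ell)\,\mathrm{pr}\,y^+$ and radius $(1-t'/\ell)/9\ge c/(t+2)$. It therefore contains the disk of radius $1/\log n$ about $\mathrm{pr}\,y_*$.

In the last disk, consider the points $\mathrm{pr}\,y_*+w$ with $\langle e,w\rangle<0<\langle\bar u,w\rangle$. They form a sector of angle $\angle(e,\bar u)$. Any $y$ projecting into this sector satisfies the constraint, including its lower side in case (S), and lies outside $Q$ by (C.3). Since $\mu\ge\nu$ on the feasible set,
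$$\beta\ge\mu(Q^c)\ge\frac{n^{-C}\,\angle(e,\bar u)}{2\log^2n}.$$
Hence $|e-\bar u|\le n^{C}\beta$, after enlarging $C$. By (C.3), every $y\in Q$ satisfies $\langle e,y\rangle-t'\le n^C\beta|y-y_*|$. Finally,
$$\langle g,x\rangle-1=\frac{|a|}{t}\big(\langle e,y\rangle-t'\big),$$
and $|y|\le C(1+\|x\|_\mu)$ by (B.1). This proves the second claim. ∎

## D Random Polytopes

### D.1 Proof of Proposition 3.2

We show that two random points of $P_{-i}$ are almost orthogonal. Related second-moment and martingale arguments appear for the binary perceptron in [APZ19, PX21].

Let $\mathbb B$ be the unit ball. Define
$$\pi(r)=\mathbb P(rZ\in J),\qquad f(r)=n\log r+m\log\pi(r).$$
For a pair $(x,x')$, let $r,r'$ be the norms, $\rho$ the cosine of the angle, and $\pi_2$ the probability that both points satisfy one random constraint.

In each of two regimes we choose radii $\bar r,r_*$ and constants $R,\kappa$, and put $V_*=\operatorname{vol}(\mathbb B)e^{f(r_*)}$. Call a pair *good* if $r,r'\in[\bar r/2,2\bar r]$ and $|\langle x,x'\rangle|\le4n^{-\kappa}\bar r^2$, and *bad* otherwise. We prove three claims.

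- **(a)** With probability $1-o(1)$, all $P_{-i}$ lie in $R\mathbb B$.
- **(b)** The expected volume of the bad pairs in $(P_{-i}\cap R\mathbb B)^2$ is at most $V_*^2\exp(-cn^{1-2\kappa})$.
- **(c)** With probability $1-o(1)$, $\operatorname{vol}(P)\ge V_*\exp(-o(n^{1-2\kappa}))$.

These claims suffice. Since $P\subseteq P_{-i}$, Markov's inequality and a union bound show that, with probability $1-o(1)$, bad pairs have $\nu_i^{\otimes2}$-mass at most $\exp(-cn^{1-2\kappa}/3)$ for all $i$. The second moment matrix of $\nu_i$ then satisfies
$$\operatorname{tr}M\asymp\bar r^2,\qquad\|M\|^2\le\|M\|_F^2=\mathbb E\langle X,X'\rangle^2\le Cn^{-2\kappa}\bar r^4.$$
In Case 1 below, $1/\bar r\asymp\sqrt{\log n}$. In Case 2, $c\le1/\bar r\le C\sqrt{\log n}$. So Assumption 2.1 holds for a small enough $\gamma$. Slabs with $m\ge n^{3/2}$ are covered by Case 1 with $\delta=1/2$.

#### Case 1: either model, $m\ge n^{1+\delta}$

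Take $R=1$ and $\kappa=\delta/10$. Define $r_-<\bar r$ by
$$m(1-\pi(r_-))=n/\log n,\qquad m(1-\pi(\bar r))=n\log^2n.$$
Both radii equal $(1+o(1))(2\log(m/n))^{-1/2}$. Let $r_*$ maximize $f$ on $(0,\bar r]$, and put $p_*=1-\pi(r_*)$. Then
$$f(r_*)\ge f(r_-)=n\log\bar r-o(n),\qquad mp_*\le n\log r_*-f(r_*)=o(n).\tag{D.1}$$

*Proof of (a).* Apply Fact A.1(7) with $\beta=1/10$ to each half of the vectors $g_j$. Each half meets $\{g:\langle g,x\rangle>1\}$ for every unit vector $x$. Deleting one vector leaves one half intact, so $P_{-i}\subseteq\mathbb B$.

*Proof of (b).* Every bad pair belongs to one of three classes.

- One of the norms exceeds $\bar r$. Such a pair survives with probability at most $e^{-(n\log^2n)/2}$. By (D.1), these pairs contribute at most $V_*^2e^{-n}$.
- Both norms are at most $\bar r$, and either one is below $\bar r/2$ or $|\rho|>1/10$. These pairs have total volume at most $\operatorname{vol}(\bar r\mathbb B)^2e^{-cn}\le V_*^2e^{-cn/2}$.
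- Both norms lie in $[\bar r/2,\bar r]$, and $n^{-\kappa}<|\rho|\le1/10$.

Consider the third class. If both points violate a constraint, then a signed sum of their two standardized projections exceeds $2/\bar r$. This has probability at most $4\exp(-1/(1.1\bar r^2))\le(n/m)^{3/2}$. Hence $\pi_2\le\pi(r)\pi(r')+(n/m)^{3/2}$, and
$$\pi_2^{m-1}\le2\big(\pi(r)\pi(r')\big)^m\exp(2n^{1-\delta/2}).$$
Each radial integral is at most $nV_*$, and the angles with $|\rho|>n^{-\kappa}$ have measure at most $2\exp(-n^{1-2\kappa}/2)$. Since $2\kappa<\delta/2$, claim (b) follows.

*Proof of (c).* Let $\Omega_k$ be the set of unit vectors $x$ for which $r_*x$ satisfies the first $k$ constraints. Let $w_k$ be its normalized surface measure. Call step $k$ *active* if $w_{k-1}\ge\exp(-mp_*-n/\log n)$. Put $\Delta_k=1-w_k/w_{k-1}$ at active steps and $\Delta_k=p_*$ otherwise.

Each $\Delta_k$ lies in $[0,1]$ and has conditional mean $p_*$. Their sum has variance at most $mp_*\le n$. So $\sum_k\Delta_k\le mp_*+n^{3/4}$ with probability $1-o(1)$.

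Fix an integer $l>12(C_0+1)/\delta$. At an active step, $w_{k-1}\ge e^{-o(n)}$ by (D.1). Hence $l$ independent uniform points of $\Omega_{k-1}$ have pairwise inner products at most $1/l$ in absolute value, except with probability $e^{-cn}$. Their Gram matrix then has norm at most $2$. By the signed-sum bound, all $l$ of them are removed with probability at most $2^l\exp(-l/(4r_*^2))$. Thus
$$\mathbb E[\Delta_k^l\mid g_1,\dots,g_{k-1}]\le n^{-l\delta/3}.$$
With probability $1-o(1)$, all active steps therefore have $\Delta_k\le n^{-\delta/4}$.

On these two events, induction shows that every step is active and that
$$-\log w_k\le(1+n^{-\delta/4})\sum_{j\le k}\Delta_j\le mp_*+3n^{1-\delta/4}.$$
Since $P$ is convex and contains the origin,
$$\operatorname{vol}(P)\ge\operatorname{vol}(r_*\mathbb B)\,w_m\ge V_*\exp(-3n^{1-\delta/4}).$$
This proves (c), because $2\kappa<\delta/4$.

#### Case 2: slab model, $(1+\delta)n\le m\le n^{3/2}$

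Take $\kappa=1/10$ and $\bar r=r_*=1/\tau$, where $\tau$ solves
$$v:=\mathbb E[Z^2\mid|Z|\le\tau]=1-n/m.$$
Integration by parts gives
$$1-v=\frac{2\tau\varphi(\tau)}{\pi(r_*)},\qquad\mathbb E[Z^4\mid|Z|\le\tau]=3v-\tau^2(1-v).$$
Unimodality gives $\tau^2\ge3v$. It follows that $c\le\tau\le C\sqrt{\log n}$, that $1-\pi(r_*)\le Cn/m$, and that $f(r_*)\ge-Cn\log\log n$.

*Proof of (a).* With probability $1-e^{-cn}$, an $(m-1)\times n$ Gaussian matrix has least singular value at least $c\sqrt m$. This gives (a) with a constant $R$, which we take to be at least $\max(1,r_*)$.

*The pair exponent.* Write the Gram matrix of a pair as $\Theta=r_*^2e^{2A}$, with $A$ symmetric. Let $\mathcal C=[-\tau,\tau]^2$, and let $\gamma_2$ be the standard Gaussian measure on the plane. Then
$$(\det\Theta)^{n/2}\pi_2^m=e^{2f(r_*)+\Phi(A)-\Phi(0)},\qquad\Phi(A):=n\operatorname{tr}A+m\log\gamma_2(e^{-A}\mathcal C).$$
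The (B)-theorem [CFM04] states that for a symmetric convex set $\mathcal K$, the Gaussian measure of $\operatorname{diag}(e^{u_1},e^{u_2})\mathcal K$ is log-concave in $(u_1,u_2)$. After diagonalizing $A$, it shows that $\phi(u)=\Phi(uA)$ is concave.

Suppose that $\|A\|_F=1$, and let $N$ have law $\gamma_2$ conditioned on $\mathcal C$. Direct differentiation gives $\phi'(0)=(n-m(1-v))\operatorname{tr}A=0$, and
$$\begin{aligned}\phi''(0)&=m\big(\operatorname{Var}(N^\top AN)-2\,\mathbb E N^\top A^2N\big)\\&=-m(1-v)\big((\tau^2-v)(A_{11}^2+A_{22}^2)+4vA_{12}^2\big)\le-2vn.\end{aligned}$$

For $|u|\le\log^{-4}n$, write $1-\gamma_2(e^{-uA}\mathcal C)$ as the integral of the $\mathcal N(0,e^{2uA})$ density over the complement of $\mathcal C$. For $k\le3$, its $k$th derivative is at most $C(1+\tau)^{2k}(1-\pi(r_*))$ in absolute value. Also $\gamma_2(e^{-uA}\mathcal C)\ge c$. Thus $|\phi'''|\le Cn\log^3n$, and so $\phi''\le-vn$, on this interval. By concavity, every symmetric $A$ satisfies
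$$\Phi(A)-\Phi(0)\le-cn\min(\|A\|_F,\log^{-4}n)^2.\tag{D.2}$$

*Proof of (b).* In the coordinates $(r,r',\rho)$, Lebesgue measure on pairs has density at most
$$n^{5/2}\operatorname{vol}(\mathbb B)^2(rr')^2(\det\Theta)^{(n-3)/2}.$$
Pairs in $(R\mathbb B)^2$ with $\det\Theta<1/n$ therefore have volume at most $V_*^2e^{-n}$. For the other pairs in $(R\mathbb B)^2$, we have $\pi_2\ge c$, so the density times $\pi_2^{m-1}$ is at most $n^CV_*^2e^{\Phi(A)-\Phi(0)}$. Every bad pair has $\|A\|_F>n^{-\kappa}$, so (D.2) gives (b).

*Proof of (c).* Let $V=\operatorname{vol}(P\cap R\mathbb B)$. The same integral, taken over all pairs, gives $\mathbb EV^2\le n^CV_*^2$. Since $\pi$ is decreasing, $\mathbb EV\ge V_*$. By the Paley–Zygmund inequality, $V\ge V_*/2$ with probability at least $n^{-C}$.

Condition on $|g_j|\le n$ for all $j$. This preserves independence and discards probability at most $e^{-n}$. For a symmetric convex body in $R\mathbb B$, the marginal $\langle g_j,X\rangle$ is even, unimodal and supported in $[-Rn,Rn]$. So one slab retains at least a fraction $1/(Rn)$ of the volume, and changing one $g_j$ changes $\log V$ by at most $\log(Rn)$.

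By McDiarmid's inequality, $\log V$ is within $\sqrt m\log^2n$ of its mean, except with probability $e^{-c\log^2n}$. This is smaller than the Paley–Zygmund probability. Hence, with probability $1-o(1)$,
$$\log V\ge\log V_*-3n^{3/4}\log^2n.$$
This proves (c), since $1-2\kappa=4/5$. ∎

### D.2 Proof of Theorem 3.3

Take $D=C_0+2$, let $K$ be given by Theorem 2.3, and set $\beta=\varepsilon n^{-K-3}$. For each $i$, condition on the other constraints. Whenever $\nu_i$ satisfies Assumption 2.1, apply Theorem 2.3 to $g_i$, and also to $-g_i$ in the slab model.

By Proposition 3.2 and a union bound, the required events for the $g_i$ hold simultaneously with probability $1-o(1)$. Given these events, one run of the algorithm succeeds for all constraints with probability at least $1-2mn^{-D}\ge1-1/n$. Volume ratios are affine invariant, so we work in the original coordinates.

The first guarantee of Theorem 2.3 gives
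$$\operatorname{vol}(P\setminus\widehat P)\le n^K\beta\operatorname{vol}(P)\le\tfrac\varepsilon2\operatorname{vol}(P).$$

Now let $x\in\widehat P\setminus P$, and let $\alpha>1$ be minimal with $x\in\alpha P$. Both $0$ and $x/\alpha$ lie in $P$, so Fact A.1(4) gives $1+\|x\|_\mu\le3n\alpha$. The second guarantee, applied to a constraint that attains $\alpha$, gives
$$\alpha\le1+3n^{K+1}\beta\alpha,\qquad\text{hence}\qquad\alpha\le1+4\varepsilon/n^2.$$
Therefore $\widehat P\subseteq(1+4\varepsilon/n^2)P$, and
$$\operatorname{vol}(\widehat P\setminus P)\le(e^{4\varepsilon/n}-1)\operatorname{vol}(P)\le\tfrac\varepsilon2\operatorname{vol}(P).$$
The bounds on samples, time and facets follow from Algorithm 1 and Theorem 2.3. ∎
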